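\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\KL}{KL}

\title{Nearly Flattest Solutions in Sharpness-Aware\\ Black-Box Optimization with $\widetilde{\Oh}(d^2)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware black-box optimization (SABO) minimizes the worst expected loss over a Kullback--Leibler ball around a Gaussian search distribution. Its main guarantee is an $\Oh(\log T/T)$ rate, which requires strong convexity, a vanishing radius, and assumed bounds on a random estimator. We give a variant that needs none of these. For a convex function on $\R^d$ with Lipschitz Hessian and any fixed radius $\rho$, it brings the exact worst-case loss within $\eps$ of the minimum using $\widetilde{\Oh}(d^2)$ function values. The accuracy and the regularity constants enter only through logarithms. The returned Gaussian is also nearly the flattest possible: its geometric mean standard deviation is within a factor $\widetilde{\Oh}(1+\rho)$ of the largest attainable at that loss, over all means and covariances. We prove that the query count is optimal up to logarithmic factors, and that for $\rho\le\sqrt d$ so is the approximation factor among algorithms making polynomially many queries.
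\end{abstract}

\section{Introduction}

Black-box optimization asks for a solution of
\begin{equation}
\min_{x\in\R^d}F(x)
\end{equation}
when $F$ can be accessed only through its values. This is the setting of policy search and of prompt tuning through an inference interface. In such learning problems one also wants the solution to be flat, meaning that the loss stays small on a large region around it \cite{hs,dr}. Sharpness-aware minimization \cite{foret} pursues this by minimizing the worst loss in a neighborhood.

Ye et al.\ \cite{sabo} carried the idea over to function queries. Their SABO algorithm adapts a Gaussian search distribution and takes the worst case over a Kullback--Leibler (KL) ball. Their main theorem gives the rate $\Oh(\log T/T)$ for full-batch queries. It lets the radius tend to zero, assumes bounds on the covariance gradient estimator, and does not compare the flatness of the result with the best possible.

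The rate alone can be improved by known tools. Cutting-plane methods find an $\eps$-minimizer of a convex function with $\widetilde{\Oh}(d^2)$ values \cite{protasov,lsv}, which is nearly optimal \cite{kerger,zzql}. Attaching a negligible covariance to that point makes the worst-case loss small, but gives up flatness entirely. We ask whether the same number of queries suffices when the Gaussian must stay about as wide as the loss allows. The answer is yes, through the following contributions.
\begin{itemize}
\item We construct a positive semi-definite covariance gradient estimator. It costs $\widetilde{\Oh}(d)$ queries, and its second moment does not grow with the dimension.
\item With it we obtain the rate $\exp(-\Omega(\sqrt{T/d}))$ for the exact min-max objective, at any fixed radius and without strong convexity. The total cost is $\widetilde{\Oh}(d^2)$ queries, and the output is within a factor $\widetilde{\Oh}(1+\rho)$ of the widest admissible Gaussian. To our knowledge, no earlier method attains this flatness at this cost, even for $\rho=0$.
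\item We prove lower bounds for randomized algorithms that match both the query count and the approximation factor up to logarithms.
\end{itemize}

\paragraph{Notation and Symbols.}
The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|v\|_P^2=v^\top Pv$. We write $\B(x,r)$ for a closed ball, $\xi$ for a standard Gaussian vector, $x^*$ for a minimizer of $F$, and $F^*=F(x^*)$. In our results $\Oh$ hides absolute constants, and $\widetilde{\Oh}$ also hides powers of the logarithm $\Lambda$ defined in \eqref{eq:params}.

\section{Background}

\paragraph{Stochastic Gradient Approximation}
For $\theta=(\mu,\Sigma)$, let $p_\theta=\mathcal N(\mu,\Sigma)$ and $J(\theta)=\E_{p_\theta}F$. Natural gradient methods \cite{nes,ingo} estimate $\nabla_\mu J$ and $\nabla_\Sigma J=\frac12\E_{p_\theta}\nabla^2F$ from function values. With estimates $g_t$ and $G_t$, the update of \cite{ingo} is
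\begin{equation}\label{eq:ingo}
\mu_{t+1}=\mu_t-\beta_t\Sigma_tg_t,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\beta_tG_t .
\end{equation}

\paragraph{Sharpness-Aware Black-Box Optimization}
SABO targets
\begin{equation}
J_\rho(\theta)=\sup\{J(\theta'):\KL(p_{\theta'}\|p_\theta)\le\rho^2\}.
\end{equation}
It applies \eqref{eq:ingo} with diagonal covariances and with gradients estimated at an approximate maximizer. Theorem 4.3 of \cite{sabo} assumes that $F$ is convex, and that $J$ is Lipschitz and smooth in $(\mu,\Sigma)$ and $c$-strongly convex in $\mu$. It also assumes that the iterates stay bounded and that $G_t$ lies between a multiple of $I$ and $\frac c4I$. For constant $\beta_t$ and $\rho=\Oh(T^{-1/2})$, it bounds the average of $\E J-F^*$ over $T$ iterations by $\Oh(\log T/T)$.

There are two reasons to change the algorithm. First, bounded $\beta_t$ and $G_t$ give $\|\Sigma_t^{-1}\|=\Oh(t)$, so $J(\theta_t)-F^*\ge\frac c2\tr\Sigma_t=\Omega(1/t)$. A sharper analysis therefore cannot improve the rate. Second, the estimator of \cite{sabo} is unbiased, so strong convexity gives $\E G_t\succeq\frac c2I$. The assumed bound $G_t\preceq\frac c4I$ thus cannot hold almost surely.

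\paragraph{Gauge Functions}
The gauge of a convex body $K$ about an interior point $\mu$ is
\[
f_\mu(v)=\inf\{s>0:\mu+v/s\in K\}=\max_{a\in K_\mu^\circ}\ip av,
\]
where $K_\mu^\circ=\{a:\ip a{x-\mu}\le1\text{ for all }x\in K\}$. Where the derivatives exist, $\nabla f_\mu(v)\in K_\mu^\circ$. Homogeneity also gives $\ip{\nabla f_\mu(v)}v=f_\mu(v)$ and $\nabla^2f_\mu(v)v=0$.

\section{Methodology}\label{sec:method}

Section \ref{sec:formulation} defines the flatness requirement. Section \ref{sec:updates} gives the updates of our algorithm, which we call Wide SABO.

\subsection{Flat Solutions of the Min-Max Problem}\label{sec:formulation}

For a target error $\eps$, define the width of a covariance and the best attainable width by
\begin{equation}
\wid(\Sigma)=(\det\Sigma)^{1/(2d)},\qquad
W_\rho=\sup\{\wid(\Sigma):J_\rho(\mu,\Sigma)\le F^*+\eps\text{ for some }\mu\}.
\end{equation}
Clearly $W_\rho\le W_0$. Width is the Gaussian counterpart of the box volume in \cite{hs}. It also governs the complexity term of PAC-Bayesian bounds \cite{dr}, since
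\[
\KL\big(p_\theta\|\mathcal N(0,D^2I)\big)=d\log\frac D{\wid(\Sigma)}-\frac d2+\frac{\|\mu\|^2+\tr\Sigma}{2D^2}.
\]

Inscribed ellipsoids, which cutting-plane methods can approximate, do not determine the right covariance. Consider the product of a unit ball and the cube $[-1,1]^{d/2}$, each of dimension $d/2$. Its largest inscribed ellipsoid is a ball. An isotropic Gaussian concentrated on the product has width $\Oh(d^{-1/2})$, whereas using different variances on the two factors gives width $d^{-1/4}$ up to logarithms.

\subsection{Update Formulations for Wide SABO}\label{sec:updates}

The algorithm receives $\eps$, $\rho$, and the constants $L,D$ of Assumption \ref{ass}. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\Lambda=4+\log\frac{dLD}\eps,\qquad r=\frac\eps{56LD^2},\qquad T=\lceil C_0d\Lambda^2\rceil,\qquad \eta=\frac1{6T},\\
N=\lceil C_1\Lambda\rceil,\qquad \omega=3(1+\rho)\big(1+\sqrt{C_1\Lambda}\big).
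\end{gathered}
\end{equation}
The query budget is $C_2d^2\Lambda^4$. The absolute constants $C_0,C_1,C_2\ge2$ are chosen sufficiently large, in this order.

\paragraph{The mean.}
We keep a log-concave weight $\pi_t$, starting from the indicator of $\B(0,D)$. Let $\bar x$ and $\Gamma$ be the mean and covariance of the normalized weight. A \emph{center} is any $\mu\in\B(0,D)$ with $\|\mu-\bar x\|_{\Gamma^{-1}}\le1/100$. Finding one costs no queries.

A \emph{cut} at $\mu$ computes $b$ with $\|b-\nabla F(\mu)\|\le\eps/(32D)$ from $d+1$ values. It then multiplies the weight by $\one\{\ip b{x-\mu}\le0\}$. This is the center-of-gravity step, as in \cite{bv}.

As a warm-up, we make $\lceil3d\log(4D/r)\rceil$ successive cuts at centers, and let $x_0$ be the center with the smallest loss. Put
\[
K=\{x:F(x)\le F(x_0)+\eps/4\},
\]
and call $\mu$ \emph{inner} if $F(\mu)\le F(x_0)+\eps/8$. For an inner $\mu_t$, write
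\[
A_t=\Sigma_t^{1/2},\qquad \phi_t(z)=f_{\mu_t}(A_tz).
\]
We use $\phi_t$ as the fitness function in place of $F$.

\paragraph{Sampling a point of curvature.}
The Hessian of $\phi_t$ may concentrate near thin ridges that Gaussian samples miss. We find these ridges by searching along a random line.

Draw independent standard Gaussians $z,z'$. Reject the draw if $\max(\|z\|,\|z'\|)>100\sqrt d$, or if the line $z+\R z'$ comes within $10^{-3}$ of the origin. Otherwise let $\psi(s)=\phi_t(z+sz')$ on $[-1,1]$. Take a grid of mesh $h=2^{-k}\le1$, chosen before the draw, such that $\psi''$ varies by at most $\eta/2$ on each cell. At a grid point $s$, let $\widehat\psi'(s)$ be a deterministic finite-difference estimate of $\psi'(s)$ with error at most $\eta h/4$.

Draw $U$ uniformly from $[\widehat\psi'(-1),\widehat\psi'(-1)+1]$, and reject if $U\ge\widehat\psi'(1)$. Otherwise the iteration is \emph{accepted}. Bisection then finds a grid point $s$ with
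\begin{equation}\label{eq:cell}
\widehat\psi'(s)\le U<\widehat\psi'(s+h),
\end{equation}
whether or not $\widehat\psi'$ is monotone. Set $u_t=(z+sz')/\sqrt{1+s^2}$.

\paragraph{The covariance estimator.}
Let $M$ be $2\eta I$ plus a symmetric finite-difference estimate of $\nabla^2\phi_t(u_t)$ with entrywise error at most $\eta/d$. Then
\begin{equation}\label{eq:sandwich}
\nabla^2\phi_t(u_t)+\eta I\preceq M\preceq\nabla^2\phi_t(u_t)+3\eta I .
\end{equation}
An entry of $M$ is computed only when it is read.

We apply randomly pivoted Cholesky \cite{rpc} to $M_1=M/\tr M$. Step $k$ draws an index $j$ with probability $(M_k)_{jj}/\tr M_k$ and sets
\[
v_k=M_ke_j/\sqrt{(M_k)_{jj}},\qquad M_{k+1}=M_k-v_kv_k^\top .
\]
Using randomized truncation \cite{rg}, we stop after an independent number $n\le d$ of steps, where $\Prob(n\ge k)=1/k$ for $k\le d$. The estimator is
\begin{equation}\label{eq:G}
G_t=\sum\nolimits_{k=1}^nk\,v_kv_k^\top .
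\end{equation}

\paragraph{The updates.}
Let $a_t=\nabla f_{\mu_t}(A_tu_t)$, and compute $\widehat a_t$ with $\|\widehat a_t-a_t\|\le1/(4D)$. An accepted iteration sets
\begin{equation}\label{eq:update}
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\Lambda^{-1}A_t^{-1}G_tA_t^{-1},\qquad
\pi_{t+1}(x)=\pi_t(x)\,\chi\big(\ip{\widehat a_t}{x-\mu_t}\big),
\end{equation}
where $\chi(s)=\one\{s\le2\}\min\{3/2,\,1-s/\Lambda\}$ is log-concave. The first rule has the form of \eqref{eq:ingo}. The second is a capped version of Cover's portfolio update \cite{cover}. It rewards points that are much farther than $\mu_t$ from the sampled supporting hyperplane. Algorithm \ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Wide SABO}\label{alg}
\begin{algorithmic}[1]
\STATE Run the warm-up. Then set $\pi_0=\one_{\B(0,D)}$ and $\Sigma_0=D^2I$.
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Take a center $\mu_t$ of $\pi_t$. Quantities not updated below are carried over.
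\IF{$\mu_t$ is not inner}
\STATE Obtain $\pi_{t+1}$ by a cut at $\mu_t$.
\ELSE
\STATE Query $N$ independent points drawn from $\mathcal N(\mu_t,\Sigma_t)$.
\STATE If at most $N/8$ of them lie outside $K$, \textbf{return} $(\mu_t,\Sigma_t/\omega^2)$.
\STATE Sample a point of curvature. If accepted, apply \eqref{eq:G} and \eqref{eq:update}.
\ENDIF
\ENDFOR
\STATE If the loop ends or the query budget runs out, \textbf{return} $(x_0,\,r^2I/(4d\omega^2))$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first state the guarantee for Algorithm \ref{alg} and then the lower bounds. The proofs are in Appendix \ref{app:main}.

\subsection{Convergence and Flatness Analysis}

\begin{assumption}\label{ass}
Let $d\ge2$, $L,D\ge1$ and $0<\eps\le1$. The function $F:\R^d\to\R$ is convex, its Hessian is $L$-Lipschitz, and $\|\nabla F(0)\|,\|\nabla^2F(0)\|\le L$. It attains its minimum, and $\{F\le F^*+\eps\}\subseteq\B(0,D)$.
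\end{assumption}

The hypotheses of \cite{sabo} imply this assumption, with the initial mean as origin and the constants adjusted. Indeed, $2\nabla_\Sigma J(\cdot,\sigma^2I)$ is the Hessian of a Gaussian smoothing of $F$. Their Assumption 4.1 makes it bounded and Lipschitz uniformly in $\sigma$, and both properties pass to the limit $\sigma\to0$. Strong convexity bounds the sublevel set.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every $\rho\ge0$, Algorithm \ref{alg} performs $\Oh(d\Lambda^2)$ iterations and makes $\Oh(d^2\Lambda^4)$ queries. Its output $\theta=(\mu,\Sigma)$ satisfies $\E J_\rho(\theta)-F^*\le\eps$. Moreover, with probability at least $2/3$,
\begin{equation}
J_\rho(\theta)-F^*\le\eps\qquad\text{and}\qquad
\wid(\Sigma)\ge\frac{W_0}{C(1+\rho)\Lambda^{5/2}}\ge\frac{W_\rho}{C(1+\rho)\Lambda^{5/2}},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

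Assumption \ref{ass} remains true when $\eps$ decreases. Tuning $\eps$ to a large horizon $T$ therefore gives
\[
\E J_\rho(\theta)-F^*\le\Oh(dLD)\exp\big(-\Omega(\sqrt{T/d})\big).
\]
Since $F(\mu)\le J(\theta)\le J_\rho(\theta)$, this bounds both error measures of \cite{sabo} at the output.

\begin{remark}\label{rem:diag}
To keep the covariance diagonal, as in \cite{sabo}, replace \eqref{eq:G} by the diagonal part of $M/\tr M$. Theorem \ref{thm:main} then holds with $W_0$ and $W_\rho$ taken over diagonal covariances.
\end{remark}

\begin{remark}
The theorem concerns Algorithm \ref{alg}, not the original SABO iteration. In particular there is no ascent step, and the KL ball is handled by the final scaling. We treat exact full-batch queries and do not analyze arithmetic cost.
\end{remark}

\subsection{Lower Bound Analysis}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C'$ such that the following holds for all large $d$, with $\eps=1$ and $L=D=d^{C'}$. Consider a randomized algorithm that makes at most $Q\ge1$ queries and succeeds with probability at least $2/3$ on every $F$ satisfying Assumption \ref{ass}.
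\begin{enumerate}
\item[(a)] If success means $J(\theta)\le F^*+1$ and $\wid(\Sigma)\ge W_0/d$, then $Q=\Omega(d^2)$.
\item[(b)] Let $0<\rho\le\sqrt d$. If success means $J_\rho(\theta)\le F^*+1$ and $\wid(\Sigma)\ge W_\rho/\alpha$, then $\alpha\ge\rho/\big(24\sqrt{\log(100Q)}\big)$.
\end{enumerate}
\end{theorem}

Here $\Lambda=\Oh(\log d)$. Part (a) thus matches our query count up to logarithms. Part (b) does the same for the approximation factor when $Q$ is polynomial in $d$. It covers the whole range $\rho<\sqrt d/2$ considered in \cite{sabo}.

\section{Related Works}

{\bf Black-Box Optimization.}
The analysis of SABO follows that of INGO \cite{ingo}, which has the same rate and a similar hypothesis on $G_t$. For evolution strategies, Gissler \cite{gissler} proves local linear convergence. Kimura and Akimoto \cite{ka} treat covariance adaptation on quadratics under a conditioning hypothesis. The value-only methods of Protasov \cite{protasov} and of Lee, Sidford and Vempala \cite{lsv} use $\widetilde{\Oh}(d^2)$ queries and allow non-smooth functions, but they return only a point. Gaussian online Newton methods for convex bandits \cite{lg,fokkema} update the precision by estimated Hessians and use log-determinant bounds, as we do. The method of \cite{fokkema} also uses a gauge, to handle constraints. These works bound regret under noisy feedback.

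{\bf Flat Minima and Rounding.}
Zhang et al.\ \cite{zoflat} show that a two-point method finds minimizers of nearly least Hessian trace, at a cost polynomial in $1/\eps$. Gaussian variational inference \cite{lambert} balances expected loss against entropy, with guarantees polynomial in the condition number. For a symmetric body with known center, maximizing the width is essentially the classical problem of finding the $\ell$-position. Dadush and Vempala \cite{dv} solve it through a convex program over matrices, which is the closest earlier formulation we know. Shallow cuts round a convex body only to within a power of $d$ \cite{gls}. The best bound we know for isotropic rounding is $\widetilde{\Oh}(d^{3.5})$ membership queries \cite{jllv}. Unlike Theorem \ref{thm:main}, these rounding results need no smoothness.

\section{Conclusion}

We have shown that, up to logarithmic factors, $d^2$ function values suffice to solve the SABO problem at a fixed radius while keeping the search distribution nearly as wide as possible. They are also necessary. It remains open whether the same bound holds without a Lipschitz Hessian, and what the correct logarithmic factors are.

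\appendix
\section*{Appendix}

\section{Technical Lemmas}\label{app:lemmas}

The lemmas below are proved in Appendix \ref{app:proofs}. We ignore the query budget until Step 5 of the main proof, and we freeze $\Sigma_t$ and $\pi_t$ once the algorithm returns.

Set $G_t=0$ in iterations that are not accepted. Let $\E_t$ and $\Prob_t$ condition on everything that precedes the draw of $z,z'$ in iteration $t$. For an inner $\mu_t$, put
\[
q_t=\Prob_\xi(\mu_t+A_t\xi\notin K)=\Prob_\xi(\phi_t(\xi)>1).
\]
Note that $A_t\preceq DI$ and $r\le D$. Assumption \ref{ass} also gives
\begin{equation}\label{eq:lip}
\|\nabla^2F\|\le3LD,\qquad\|\nabla F\|\le7LD^2=\eps/(8r)\qquad\text{on }\B(0,2D).
\end{equation}

\begin{lemma}\label{lem:cut}
(a) Let $\mu$ be a center of a log-concave weight, let $x$ follow the normalized weight, and let $b\ne0$. If $X=\ip b{x-\mu}$ has standard deviation $\sigma$, then $\E|X|\le1.01\sigma$ and $\Prob(X\le s)\le0.643+s/\sigma$ for $s\ge0$.

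(b) A cut at a center with $F(\mu)>F^*+\eps/8$ multiplies the total weight by at most $2/3$. It leaves the weight unchanged on $\{F\le F^*+\eps/16\}$.

(c) $F(x_0)\le F^*+\eps/8$. Hence $K\subseteq\{F\le F^*+3\eps/8\}\subseteq\B(0,D)$.
\end{lemma}

\begin{lemma}\label{lem:gauge}
If $\mu$ is inner, then $\|v\|/(2D)\le f_\mu(v)\le\|v\|/r$, and $f_\mu$ is $C^2$ away from the origin. Put $\Lambda_t=\Lambda+\log T+\log(e+\tr\Sigma_t^{-1})$. One can take $\log(1/h)=\Oh(\Lambda_t)$. Each value of $\widehat\psi'$, entry of $M$, or coordinate of $\widehat a_t$ costs $\Oh(\Lambda_t)$ queries.
\end{lemma}

\begin{lemma}\label{lem:chol}
Given $M\succ0$, the estimator \eqref{eq:G} satisfies $G_t\succeq0$, $\E G_t=M/\tr M$ and $\E\|G_t\|_{\mathrm F}^2\le1$. It reads at most $d(2+\log d)$ entries of $M$ in expectation.
\end{lemma}

\begin{lemma}\label{lem:sample}
Suppose iteration $t$ reaches the curvature sampling step.

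(a) For every $P\succeq0$ and Borel set $\Omega$ determined by the past,
\[
\E_t\big[\one\{u_t\in\Omega\}\tr(PG_t)\big]\le2\,\E_\xi\big[\one_\Omega(\xi)\tr(P\nabla^2\phi_t(\xi))\big]+6\eta\tr P .
\]

(b) If $q_t>1/16$, the iteration is accepted with probability at least $1/128$.
\end{lemma}

\begin{lemma}\label{lem:stein}
Let $\varphi(z)=\max_{a\in\mathcal A}\ip az$ for a nonempty compact convex set $\mathcal A$. If $\varphi$ is $C^2$ on an open set $\Omega$ and $S\succeq0$, then
\[
\E\big[\one_\Omega(\xi)\tr(S\nabla^2\varphi(\xi))\big]\le\E\,\varphi(S\xi).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Fix $\mu_*$ with $F(\mu_*)\le F^*+\eps/32$. Call an accepted iteration \emph{deep} if $\ip{a_t}{\mu_*-\mu_t}\le-\Lambda$. On every run, the numbers of cut, deep and accepted iterations in the main loop satisfy
\[
n_{\rm cut}+n_{\rm deep}=\Oh(d\Lambda+n_{\rm acc}/\Lambda).
\]
\end{lemma}

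\begin{lemma}\label{lem:stop}
Let $\mu$ be inner, $0\prec A\preceq DI$, and $\theta=(\mu,A^2/\omega^2)$. Then $J_\rho(\theta)-F^*\le e^{C_3\Lambda}$, where $C_3$ is absolute and independent of $C_0,C_1$. If also $\Prob(\mu+A\xi\notin K)\le1/4$ and $C_1$ is large enough, then $J_\rho(\theta)-F^*\le\eps/2$.
\end{lemma}

\section{Proof of the Results in Section \ref{sec:analysis}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the precision grows at most polynomially.}
Let $y_t=\tr\Sigma_t^{-1}$. Apply Lemmas \ref{lem:sample}(a) and \ref{lem:stein} with $P=S=\Sigma_t^{-1}$, $\varphi=\phi_t$ and $\Omega=\R^d\setminus\{0\}$. Together with Lemma \ref{lem:gauge}, they give
\[
\E_t\tr(\Sigma_t^{-1}G_t)\le2\,\E_\xi f_{\mu_t}(A_t^{-1}\xi)+\frac{y_t}T\le\frac{2\sqrt{y_t}}r+\frac{y_t}T\le\frac{2y_t}T+\frac T{r^2}.
\]
Since $y_{t+1}=y_t+\Lambda^{-1}\tr(\Sigma_t^{-1}G_t)$ and $y_0\le d$, it follows that
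\begin{equation}\label{eq:trace}
\E y_t\le e^2(d+T^2/r^2)\qquad(t\le T).
\end{equation}

\paragraph{Step 2: the stopping test is passed.}
For $G\succeq0$ we have $\log\det(I+G)\ge\tr G-\frac12\|G\|_{\mathrm F}^2$. By Lemma \ref{lem:chol}, an accepted iteration therefore increases $\log\det\Sigma_t^{-1}$ by at least $1/(2\Lambda)$ in conditional expectation. The AM--GM inequality, Jensen's inequality and \eqref{eq:trace} yield
\[
\E n_{\rm acc}\le2\Lambda\,\E\log\det(D^2\Sigma_T^{-1})\le2\Lambda d\log(D^2\E y_T/d)=\Oh\big(d\Lambda(\Lambda+\log T)\big).
\]

If $q_t\le1/16$, Markov's inequality shows that the test passes with probability at least $1/2$. The expected number of such iterations is thus at most $2$. If $q_t>1/16$ and the test fails, Lemma \ref{lem:sample}(b) applies. Using Lemma \ref{lem:count} with $\mu_*=x^*$, the expected number of iterations is at most
\[
\E n_{\rm cut}+3+128\,\E n_{\rm acc}=\Oh\big(d\Lambda^2\log(2C_0)\big).
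\]
Fix $C_0$ so that this is at most $T/10$. The loop then ends without passing the test with probability at most $1/10$.

\paragraph{Step 3: the loss is small.}
Say that a \emph{false pass} occurs if the test passes while $q_t>1/4$. By Hoeffding's inequality, a false pass has probability at most $Te^{-N/32}$. Fix $C_1$ so that Lemma \ref{lem:stop} applies and this probability is at most $\min\{1/30,\ \frac\eps2e^{-C_3\Lambda}\}$.

The default output corresponds to $A=rI/(2\sqrt d)$. It meets the last condition of Lemma \ref{lem:stop}, because $\B(x_0,r)\subseteq K$ and $\Prob(\|\xi\|>2\sqrt d)\le1/4$. Hence $J_\rho(\theta)-F^*\le\eps/2$ unless there is a false pass, in which case it is at most $e^{C_3\Lambda}$. This proves $\E J_\rho(\theta)-F^*\le\eps$, with or without the query budget.

\paragraph{Step 4: the covariance stays wide.}
Fix any $(\mu^\circ,\Sigma^\circ)$ with $\Sigma^\circ\succ0$ and $J(\mu^\circ,\Sigma^\circ)\le F^*+\eps$. Put
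\[
\mu_*=x^*+(\mu^\circ-x^*)/32,\qquad\Sigma_*=\Sigma^\circ/32^2 .
\]
Convexity gives $F(\mu_*)\le J(\mu_*,\Sigma_*)\le F^*+\eps/32$, so $\mu_*$ is inner.

If $s=f_{\mu_*}(v)\ge1$, then $\mu_*+v/s$ is on the boundary of $K$, and convexity along the ray gives $F(\mu_*+v)-F(\mu_*)\ge s\eps/8$. Thus $f_{\mu_*}(v)\le1+8(F(\mu_*+v)-F^*)/\eps$ for all $v$, and
\begin{equation}\label{eq:comparator}
\E f_{\mu_*}(\Sigma_*^{1/2}\xi)\le2 .
\end{equation}
By Lemma \ref{lem:gauge}, $\E\|\Sigma_*^{1/2}\xi\|\le4D$, so $\|\Sigma_*^{1/2}\|\le4\sqrt{\pi/2}\,D\le6D$. In particular, $W_0$ is finite.

Let $\kappa=\Lambda^{-2}$ and define the potential
\[
\Psi_t=\log\det(I+\kappa^2\Sigma_*\Sigma_t^{-1})\ge0,\qquad\text{so that }\Psi_0\le d\log37\le4d .
\]
Put $S_t=(A_t^{-1}\Sigma_*A_t^{-1})^{1/2}$ and $P_t=\kappa^2S_t^2(I+\kappa^2S_t^2)^{-1}$. Then $P_t\preceq I$ and $P_t\preceq\kappa S_t/2$. Concavity of $\log\det$ gives
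\begin{equation}\label{eq:psi}
\Psi_{t+1}=\log\det\big(I+\kappa^2S_t^2+\Lambda^{-1}\kappa^2S_tG_tS_t\big)\le\Psi_t+\Lambda^{-1}\tr(P_tG_t).
\end{equation}

We bound the last term separately for deep and other iterations. Define
\[
\Omega_t=\{z\ne0:\ip{\nabla f_{\mu_t}(A_tz)}{\mu_*-\mu_t}>-\Lambda\},\qquad
\mathcal A_t=\{a\in K_{\mu_t}^\circ:\ip a{\mu_*-\mu_t}\ge-\Lambda\},
\]
and $\varphi_t(z)=\max_{a\in\mathcal A_t}\ip a{A_tz}$. The set $\Omega_t$ is open. On it, the maximizer defining $\phi_t$ belongs to $\mathcal A_t$, so $\varphi_t=\phi_t$ there.

Every $a\in\mathcal A_t$ satisfies $\ip a{x-\mu_*}\le1+\Lambda$ for $x\in K$. Hence $\varphi_t(z)\le(1+\Lambda)f_{\mu_*}(A_tz)$. Since $A_tS_t\xi\sim\mathcal N(0,\Sigma_*)$, Lemma \ref{lem:stein} and \eqref{eq:comparator} give
\[
\E_\xi\big[\one_{\Omega_t}(\xi)\tr(S_t\nabla^2\phi_t(\xi))\big]\le2(1+\Lambda).
\]

An accepted iteration is deep exactly when $u_t\notin\Omega_t$. In that case we use $\tr(P_tG_t)\le\tr G_t$, which has conditional mean $1$. Otherwise we use Lemma \ref{lem:sample}(a) and $P_t\preceq\kappa S_t/2$. The result is
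\[
\E_t\tr(P_tG_t)\le\Prob_t(\text{deep})+2\kappa(1+\Lambda)+6\eta d\le\Prob_t(\text{deep})+3/\Lambda+d/T .
\]
Sum \eqref{eq:psi} over $t$ and apply Lemma \ref{lem:count} with $n_{\rm acc}\le T=\Oh(d\Lambda^2)$. This gives
\[
\E\Psi_T\le4d+\Lambda^{-1}\big(\E n_{\rm deep}+3T/\Lambda+d\big)=\Oh(d).
\]
By Markov's inequality, $\Psi_T=\Oh(d)$ with probability at least $9/10$. On the other hand, $\Psi_T\ge2d\log\big(\kappa\wid(\Sigma_*)/\wid(\Sigma_T)\big)$. Choosing $\Sigma^\circ$ with width at least $W_0/2$, we conclude that on this event
\[
\wid(\Sigma_T/\omega^2)=\Omega(\kappa W_0/\omega)=\Omega\Big(\frac{W_0}{(1+\rho)\Lambda^{5/2}}\Big).
\]

\paragraph{Step 5: the query count.}
The warm-up costs $\Oh(d^2\Lambda)$ queries. By Lemmas \ref{lem:gauge} and \ref{lem:chol}, the conditional expected cost of iteration $t$ is
\[
N+\Oh(\Lambda_t^2+d\Lambda_t\log d)=\Oh(d\Lambda_t^2).
\]
The map $y\mapsto\log^2(e+y)$ is concave on $[0,\infty)$, so \eqref{eq:trace} gives $\E\Lambda_t^2=\Oh(\Lambda^2)$. The expected total cost is therefore $\Oh(d^2\Lambda^4)$. Fix $C_2$ so that the budget runs out with probability at most $1/10$.

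The failure events of Steps 2--5 have total probability at most $\frac1{10}+\frac1{30}+\frac1{10}+\frac1{10}=\frac13$. Outside them the output covariance is $\Sigma_T/\omega^2$, and both claimed inequalities hold. \qed

\medskip
For Remark \ref{rem:diag}, note that the diagonal estimator has trace $1$ and Frobenius norm at most $1$. It satisfies $\tr(PG_t)=\tr(PM)/\tr M$ for diagonal $P$. When $\Sigma^\circ$ is diagonal, so are the only matrices $P$ used above, namely $\Sigma_t^{-1}$ and $P_t$. The proof is otherwise unchanged.

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Part (a).}
Let $k=\lfloor d/2\rfloor$ and $\zeta=d^{-12}$. Let $X\in\R^{d\times k}$ have independent standard Gaussian entries. Independently, let $Z$ be standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Set
\[
F(x)=\tfrac12x^\top Hx,\qquad H=XX^\top+\zeta\big(I+Z/(20d)\big).
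\]
With probability at least $0.98$, $\|X\|_{\mathrm F}^2\le50d^2$ and $\|Z\|_{\mathrm F}\le10d$. On this event,
\[
XX^\top+\tfrac\zeta2I\preceq H\preceq XX^\top+2\zeta I,
\]
and Assumption \ref{ass} holds with $L=52d^2$ and $D=2d^6$. Also $(\det H)^{1/d}\le(52d^2\cdot2\zeta)^{1/2}\le11d^{-5}$. The covariance $\frac2dH^{-1}$ then shows that $W_0^2\ge2d^4/11$. Success therefore implies
\begin{equation}\label{eq:success}
\tr(X^\top\Sigma X)\le2\qquad\text{and}\qquad\det\Sigma\ge d^d .
\end{equation}
Fix a seed of the algorithm for which \eqref{eq:success} has probability at least $0.6$.

For a fixed $\Sigma$ with $\det\Sigma\ge d^d$, Markov's inequality gives
\[
\Prob\big(\tr(X^\top\Sigma X)\le2\big)\le e\,\E e^{-\tr(X^\top\Sigma X)/2}=e\det(I+\Sigma)^{-k/2}\le e\,d^{-dk/2}.
\]
Compare the probability of \eqref{eq:success} under the joint law of $(X,\Sigma)$ and under the product of its marginals. By data processing, the mutual information satisfies
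\[
\mathrm I(X;\Sigma)\ge0.6\big(\tfrac{dk}2\log d-1\big)-\log2 .
\]

A query at $x_i$ reveals $\ip H{x_ix_i^\top}$. We may assume $Q<d(d+1)/2$. Apply Gram--Schmidt to the matrices $x_ix_i^\top$, substituting a new direction whenever one is dependent. This gives orthonormal matrices $E_i$, each determined by the earlier observations. The answers are determined by the observations
\[
\ip{XX^\top}{E_i}+\frac\zeta{20d}\ip Z{E_i}.
\]
Given $X$ and the past, $\ip Z{E_i}$ is standard Gaussian. The first term has second moment at most $\E\|X\|_{\mathrm F}^4\le d^4$. The chain rule and the Gaussian channel bound give
\[
\mathrm I(X;\Sigma)\le\tfrac Q2\log(1+400d^{30}).
\]
Combining the two bounds yields $Q=\Omega(d^2)$.

\paragraph{Part (b).}
Let $F_0(x)=\|x\|^2/d$. By \eqref{eq:kl} below, $J_\rho(0,I/9)\le(\sqrt d+\sqrt2\rho)^2/(9d)\le1$ for this function. Hence its optimal width satisfies $W_\rho\ge1/3$.

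Let $\lambda$ be the convolution of $\max(0,\cdot)$ with a smooth even density supported on $[-1,1]$. It is convex, vanishes on $(-\infty,-1]$, and satisfies $0\le\lambda'\le1$ and $\lambda(s)\ge\max(0,s)$. Put $\tau=\sqrt{\log(100Q)}$. For a uniformly random unit vector $v$, define
\[
l_v(x)=\ip vx/\tau-2,\qquad F_v=F_0+\lambda(l_v-F_0).
\]
The map $(a,b)\mapsto a+\lambda(b-a)$ is convex and nondecreasing in each argument, so $F_v$ is convex. Also $F_v\ge\max(F_0,l_v)$ and $F_v(0)=0$.

If $F_v(x)\ne F_0(x)$, then
\[
\ip vx>\tau(1+\|x\|^2/d)\ge2\tau\|x\|/\sqrt d .
\]
This forces $\|x\|\le d$, so Assumption \ref{ass} holds with $L=\Oh(1)$ and $D=\sqrt d$. For a fixed $x$, the spherical cap bound shows that the displayed event has probability at most $e^{-2\tau^2}$.

Run the algorithm on $F_0$ and on $F_v$ with the same seed. Let $(\mu,\Sigma)$ be its output on $F_0$, which is independent of $v$. Both runs succeed with probability at least $1/3$. For large $d$, each of the following fails with probability at most $0.01$:
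\begin{itemize}
\item the two runs coincide;
\item $\ip v\mu\ge-2\tau\|\mu\|/\sqrt d$;
\item $\|v\|_\Sigma\ge\wid(\Sigma)/2$.
\end{itemize}
The first two follow from the cap bound. The third follows from Markov's inequality and the polar-coordinate identity $\E\|v\|_\Sigma^{-d}=(\det\Sigma)^{-1/2}$.

Take an outcome in which both runs succeed and all three properties hold. Success on $F_0$ gives $\|\mu\|\le\sqrt d$ and $\wid(\Sigma)\ge1/(3\alpha)$. Shifting the mean by $\sqrt2\rho\,\Sigma v/\|v\|_\Sigma$ has KL cost $\rho^2$. Since $F_v\ge l_v$, success on $F_v$ gives
\[
\sqrt2\rho\|v\|_\Sigma\le3\tau-\ip v\mu\le5\tau .
\]
Hence $1/(3\alpha)\le\wid(\Sigma)\le8\tau/\rho$. \qed

\section{Proof of Technical Lemmas}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cut}}

(a) The variable $X$ is log-concave. Such a variable satisfies $\Prob(X\ge\E X)\ge1/e$ and has density at most $1/\sigma$ \cite[Lemmas 5.4 and 5.5]{lv}. The definition of a center gives $|\E X|\le\sigma/100$, and both claims follow.

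(b) If $F(x)\le F^*+\eps/16$, then $\ip b{x-\mu}\le F(x)-F(\mu)+\eps/16<0$. So $x$ survives the cut and $b\ne0$. Apply (a) with $s=0$.

(c) Suppose not. Then (b) applies to every warm-up cut, and by \eqref{eq:lip} the ball $\B(x^*,r/4)$ survives all of them. This gives $(r/4D)^d\le(2/3)^{3d\log(4D/r)}$, which is false. \qed

\subsection{Proof of Lemma \ref{lem:gauge}}

By \eqref{eq:lip} and Lemma \ref{lem:cut}(c), $\B(\mu,r)\subseteq K\subseteq\B(\mu,2D)$. This gives the two bounds on $f_\mu$.

For $v\ne0$, let $y=v/f_\mu(v)$ and $\gamma=\ip{\nabla F(\mu+y)}y$. Convexity gives $\gamma\ge F(\mu+y)-F(\mu)\ge\eps/8$. The implicit function theorem thus applies to the equation $F(\mu+v/f_\mu(v))=F(x_0)+\eps/4$. It shows that $f_\mu$ is $C^2$, with
\[
\nabla f_\mu(v)=\frac{\nabla F(\mu+y)}\gamma,\qquad
\nabla^2f_\mu(v)=\frac{\Pi^\top\nabla^2F(\mu+y)\,\Pi}{\gamma f_\mu(v)},\qquad
\Pi=I-y\nabla f_\mu(v)^\top .
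\]
On $\frac12\le\|v\|\le2$, every factor is bounded and locally Lipschitz with constant $e^{\Oh(\Lambda)}$, and the denominators are at least $e^{-\Oh(\Lambda)}$.

The singular values of $A_t$ lie in $[e^{-\Lambda_t},D]$. By homogeneity, there is therefore a computable $B=e^{\Oh(\Lambda_t)}$ that bounds $\phi_t$, its first two derivatives, and the local Lipschitz constant of its Hessian on $\{10^{-4}\le\|z\|\le10^3\sqrt d\}$. The first rejection rule keeps the search segment and $u_t$ inside this region, at distance at least $10^{-4}$ from its boundary. It also makes $\psi''$ Lipschitz with constant $B(100\sqrt d)^3$, which gives the bound on $h$.

One query decides whether $f_\mu(v)\le s$. Bisection thus evaluates $\phi_t$ to error $\delta^3$ with $\Oh(\log(B/\delta))$ queries. Finite differences of step $\delta$ then give first and second derivatives along unit vectors with error $\Oh(B\delta)$. All required accuracies, including that of $a_t=A_t^{-1}\nabla\phi_t(u_t)$, are met with $\log(1/\delta)=\Oh(\Lambda_t)$. \qed

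\subsection{Proof of Lemma \ref{lem:chol}}

For the analysis, run all $d$ Cholesky steps. Each step preserves positive semi-definiteness and lowers the rank by one. Hence $M_k=\sum_{i\ge k}v_iv_i^\top$ and $\sum_k\|v_k\|^2=1$. Averaging over $n$ alone gives $\E_nG_t=M_1$ and
\[
\E_n\|G_t\|_{\mathrm F}^2=\sum_{i,j}\frac{ij}{\max(i,j)}\ip{v_i}{v_j}^2=\sum_{i,j}\min(i,j)\ip{v_i}{v_j}^2=\sum_k\|M_k\|_{\mathrm F}^2 .
\]
The pivot rule gives
\[
\E\big[\|v_k\|^2\mid M_k\big]=\|M_k\|_{\mathrm F}^2/\tr M_k\ge\|M_k\|_{\mathrm F}^2 .
\]
Summing over $k$ shows that $\E\|G_t\|_{\mathrm F}^2\le1$. The estimator reads the diagonal and $n$ columns of $M$, and $\E n=\sum_{k\le d}1/k\le1+\log d$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

(a) Fix $z,z'$ that pass the first rejection rule. By \eqref{eq:cell}, a grid point $s$ is selected with probability at most
\[
\max\{0,\widehat\psi'(s+h)-\widehat\psi'(s)\}\le h(\psi''(s)+\eta).
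\]
The last expression is nonnegative, so it also bounds the selection probability for almost every rejected pair.

For fixed $s$, the vectors $u=(z+sz')/\sqrt{1+s^2}$ and $u'=(z'-sz)/\sqrt{1+s^2}$ are independent standard Gaussians, and $z'=(u'+su)/\sqrt{1+s^2}$. Homogeneity and $\nabla^2\phi_t(u)u=0$ give
\[
\psi''(s)=(1+s^2)^{-3/2}\,u'^\top\nabla^2\phi_t(u)\,u'.
\]
Thus $\E[\psi''(s)\mid u]\le\tr\nabla^2\phi_t(u)$. Summing over the $2/h$ cells, we obtain for every measurable $\Xi\ge0$
\[
\E_t\big[\one\{\text{accepted}\}\,\Xi(u_t)\big]\le2\,\E_\xi\big[(\tr\nabla^2\phi_t(\xi)+\eta)\,\Xi(\xi)\big].
\]
By Lemma \ref{lem:chol} and \eqref{eq:sandwich}, the claim follows on taking
\[
\Xi(u)=\one_\Omega(u)\,\frac{\tr(P\nabla^2\phi_t(u))+3\eta\tr P}{\tr\nabla^2\phi_t(u)+\eta}.
\]

(b) Define
\[
\Delta(z,z')=\psi'(1)-\psi'(-1)=\ip{\nabla\phi_t(z+z')-\nabla\phi_t(z-z')}{z'}\ge0 .
\]
Grouping terms by the four points $\pm z\pm z'$ and using $\ip{\nabla\phi_t(v)}v=\phi_t(v)$ gives
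\[
\Delta(z,z')+\Delta(-z,z')+\Delta(z',z)+\Delta(-z',z)=\sum\phi_t(\pm z\pm z')\ge\phi_t(z+z').
\]
The four terms on the left have the same law, and $z+z'$ has the law of $\sqrt2\xi$. Hence
\[
\E\min(1,\Delta)\ge\tfrac14\Prob(\phi_t(z+z')>1)\ge q_t/4>1/64 .
\]

The distance from the origin to the line has the chi distribution with $d-1\ge1$ degrees of freedom. So the first rejection rule applies with probability at most $0.8\cdot10^{-3}+2\cdot10^{-4}=10^{-3}$. Otherwise, acceptance has conditional probability at least $\min(1,\Delta)-\eta$. Since $\eta\le1/384$, the overall acceptance probability is at least $1/128$. \qed

\subsection{Proof of Lemma \ref{lem:stein}}

Convolve $\varphi$ with a smooth density supported in $\B(0,\delta)$. The result $\varphi_\delta$ is smooth and convex, its Hessian is bounded, and its gradient lies in $\mathcal A$. Gaussian integration by parts gives
\[
\E\big[\one_\Omega(\xi)\tr(S\nabla^2\varphi_\delta(\xi))\big]\le\E\tr(S\nabla^2\varphi_\delta(\xi))=\E\ip{\nabla\varphi_\delta(\xi)}{S\xi}\le\E\,\varphi(S\xi).
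\]
As $\delta\to0$, $\nabla^2\varphi_\delta\to\nabla^2\varphi$ pointwise on $\Omega$. Fatou's lemma completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:count}}

We first bound the total weight from above. In an accepted iteration, let $X=\ip{\widehat a_t}{x-\mu_t}$ have standard deviation $\sigma$ under the normalized weight. If $\sigma\ge100$, Lemma \ref{lem:cut}(a) gives $\E\chi(X)\le\frac32\Prob(X\le2)\le1$. Otherwise $\E\chi(X)\le1+\E|X|/\Lambda\le1+101/\Lambda$. With Lemma \ref{lem:cut}(b), this shows
\[
\int\pi_T\le\mathrm{vol}\,\B(0,D)\,(2/3)^{n_{\rm cut}}e^{101n_{\rm acc}/\Lambda}.
\]

Now let $x\in\B(\mu_*,r/4)$. By \eqref{eq:lip}, $F(x)\le F^*+\eps/16$, so $x\in K$ and $x$ survives every cut. In an accepted iteration, $\ip{\widehat a_t}{x-\mu_t}\le1+\frac12$. The weight of $x$ is therefore multiplied by at least $1-2/\Lambda\ge e^{-4/\Lambda}$. In a deep iteration, $\|a_t\|\le1/r$ gives
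\[
\ip{\widehat a_t}{x-\mu_t}\le-\Lambda+\tfrac14+\tfrac12\le-\Lambda/2,
\]
so the factor is $3/2$. Hence
\[
\int\pi_T\ge\mathrm{vol}\,\B(0,r/4)\,(3/2)^{n_{\rm deep}}e^{-4n_{\rm acc}/\Lambda}.
\]
Comparing the two bounds gives $(n_{\rm cut}+n_{\rm deep})\log\frac32\le d\log(4D/r)+105\,n_{\rm acc}/\Lambda$. \qed

\subsection{Proof of Lemma \ref{lem:stop}}

Any Gaussian in the KL ball around $p_\theta$ is the law of $x=\mu+A(m+V\xi)/\omega$ for some vector $m$ and some $V\succ0$. Let $\nu_j$ be the eigenvalues of $V$. Since $\log\nu\le\nu-1$,
\begin{equation}\label{eq:kl}
2\rho^2\ge\|m\|^2+\sum\nolimits_j(\nu_j^2-1-2\log\nu_j)\ge\|m\|^2+\|V-I\|_{\mathrm F}^2 .
\end{equation}
As $\omega\ge3(1+\rho)$, this implies $\|x\|\le D(2+\|\xi\|)$. Taylor's theorem gives $|F(y)-F(0)|\le L(1+\|y\|)^3$ for all $y$. Therefore
\[
\big(\E(F(x)-F^*)^2\big)^{1/2}\le e^{C_3\Lambda}
\]
for an absolute constant $C_3$. This proves the first claim.

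For the second claim, let $\phi(z)=f_\mu(Az)$. It is the maximum of the linear forms $\ip bz$ with $b\in AK_\mu^\circ$. Each such $b$ satisfies $\Prob(\ip b\xi>1)\le1/4$, so $\|b\|\le2$. Thus $\phi$ is $2$-Lipschitz and $\phi(\xi)$ has median at most $1$. The Gaussian isoperimetric inequality then gives $\E\phi(\xi)\le1+2/\sqrt{2\pi}\le2$.

Put $Y=\phi(m+V\xi)$. By \eqref{eq:kl},
\[
\E Y\le2+2\,\E\|m+(V-I)\xi\|\le3(1+\rho).
\]
As a function of $\xi$, $Y$ is Lipschitz with constant $2\|V\|\le3(1+\rho)$. Gaussian concentration yields
\[
\Prob(x\notin K)=\Prob(Y>\omega)\le e^{-C_1\Lambda/2}.
\]
By Lemma \ref{lem:cut}(c) and the Cauchy--Schwarz inequality,
\[
\E F(x)-F^*\le3\eps/8+e^{C_3\Lambda}e^{-C_1\Lambda/4}\le\eps/2
\]
whenever $C_1\ge4(C_3+1)$. \qed

\end{document}
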